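# A short proof of the Wasserstein testing rates under known Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr determined the minimax separation, in quadratic Wasserstein distance, for testing a latent density observed with Gaussian errors. The potentials have known smoothness $\alpha\ge2$ and Hessian between two positive constants. The error covariance is known, bounded and possibly singular. We give a short proof of the goodness-of-fit theorem in every fixed dimension and at every reference strictly inside the class. One test, built from Fourier coefficients on unit cubes, serves all dimensions and noise levels. The logarithms in dimensions two to four come from a lattice sum in the upper bound and from an eigenvalue count in the lower bound. The same lemmas prove the two-sample theorem with arbitrary sample sizes and distinct known covariances.

## 1 Introduction

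The main result of [1], its Theorem 2.1, expresses the Wasserstein testing rate as the sum of a direct term and an inverse term. The upper bound there rests on covariance kernel estimates for heat and Fourier transport fields. It uses a three-tier screen, different fields below dimension four, and a second test when the noise is large. The lower bound uses six families of alternatives.

Three observations shorten the argument.

1. On a unit cube the reference density is comparable to the exponential of an affine function. With these exponentials as weights, Parseval's identity controls both the transport distance and the covariance of the statistic.
2. A crude screen on the same cubes bounds the likelihood ratio by a constant on a region whose complement is negligible.
3. The deconvolution kernel is a mollifier plus a small divergence. This yields one variance inequality, valid at every noise level.

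For the lower bound two families suffice. One consists of Gaussian packets. The other diagonalizes the Dirichlet form of the reference on a space of piecewise polynomials.

Section 2 proves [1, Theorem 2.1]. Section 3 proves the two-sample result [1, Theorem 3.1]. No result of [1] is assumed, and the ideas taken from it are listed in Section 4. We do not treat its theorems on confidence sets, unknown covariance or unknown smoothness.

## 2 Goodness-of-fit testing with local Fourier coefficients

We first bound the transport distance by the Euclidean norm of finitely many linear functionals of the latent density. We then estimate that norm from the noisy sample. Two sign mixtures show that the resulting rate is optimal.

### 2.1 Model and separation rate

Fix $d\ge1$, a real $\alpha\ge2$ and $0<m<M$. The class $\mathcal F_\alpha$ consists of the probability densities $f=e^{-V}$ on $\mathbb R^d$ such that:

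- $V\in C^{\lfloor\alpha\rfloor}$ and $mI_d\preceq D^2V\preceq MI_d$;
- the derivatives of $V$ of orders $3,\dots,\lfloor\alpha\rfloor$ obey fixed positive sup norm bounds;
- for noninteger $\alpha$, the $(\alpha-\lfloor\alpha\rfloor)$-Hölder seminorm of $D^{\lfloor\alpha\rfloor}V$ obeys a fixed positive bound.

The class is translation invariant. The known reference $g$ meets every constraint with positive slack.

The data $Y_1,\dots,Y_n$ are independent with density $p_f=f*\gamma_\Sigma$. Here $\gamma_\Sigma=N(0,\Sigma)$, the matrix $\Sigma\succeq0$ is known, and $s=\|\Sigma\|_{\rm op}\le\Lambda$. A test $\phi\in[0,1]$ has risk
$$\mathfrak T_n(r,\Sigma;\phi)=\mathbb E_g\phi+\sup_{f\in\mathcal F_\alpha,\ W_2(f,g)\ge r}\mathbb E_f(1-\phi).$$
Write $\nu=\alpha+d/4$ and
$$a_{n,d}=\begin{cases}n^{-1/2},&d=1,\\ n^{-1/2}(\log\log n)^{1/4},&d=2,\\ n^{-1/2}(\log n)^{1/4},&d=3,\\ n^{-1/2}(\log n)^{3/4},&d=4,\\ n^{-2(\alpha+1)/(4\alpha+d)},&d>4,\end{cases}\qquad B_{n,d}(s)=\begin{cases}\log n,&d<4,\\ \log(2+ns^\nu),&d\ge4.\end{cases}$$
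Put $r_n(s)=a_{n,d}+(s/B_{n,d}(s))^{(\alpha+1)/2}$.

**Theorem 2.1** (Schubr). *Let $0<\varepsilon<1/2$. There are positive $c_\varepsilon,C_\varepsilon,n_0$, depending only on $\varepsilon$, $\Lambda$, the class and the slack of $g$, such that for all $n\ge n_0$ and all $0\preceq\Sigma\preceq\Lambda I_d$,*
$$\inf_\phi\mathfrak T_n(c_\varepsilon r_n(s),\Sigma;\phi)\ge1-\varepsilon,\qquad \inf_\phi\mathfrak T_n(C_\varepsilon r_n(s),\Sigma;\phi)\le\varepsilon.$$

From now on we take $B_{n,d}(s)=\log(2+ns^\nu)$ in every dimension. For $d<4$ this changes $r_n(s)$ by a bounded factor. Indeed, if $s\le n^{-1/(\alpha+1)}$, both versions of the inverse term are $O(n^{-1/2})$. Otherwise the two logarithms are comparable, because $\nu<\alpha+1$.

The letters $c,C$ denote positive constants with the dependence allowed in the theorem. The norm $\|\cdot\|_{C^\alpha}$ is the sum of the sup norms of the derivatives through order $\lfloor\alpha\rfloor$, plus the top Hölder seminorm for noninteger $\alpha$. If $x_f$ is the mode of $f\in\mathcal F_\alpha$, Taylor's formula gives
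$$|\nabla V(x)|\le M|x-x_f|,\qquad ce^{-M|x-x_f|^2/2}\le f(x)\le Ce^{-m|x-x_f|^2/2},\qquad p_f(x)\le Ce^{-c|x-x_f|^2}.\tag{1}$$

Apart from textbook facts we quote two inequalities. The first is the Poincaré inequality of Brascamp and Lieb [2]: for $f\in\mathcal F_\alpha$ and $\varphi\in C^1$,
$$\operatorname{Var}_f\varphi\le m^{-1}\int|\nabla\varphi|^2f.\tag{2}$$
The second is Peyre's consequence of the Benamou–Brenier formula [3, Theorem 1]: for probability densities $\rho$ and $f$,
$$W_2(\rho,f)\le2\sup\Big\{\int\varphi\,(f-\rho):\ \varphi\in C^1,\ \int|\nabla\varphi|^2\rho\le1\Big\}.\tag{3}$$

### 2.2 Scales and unit cells

Let
$$h\ge5\,r_n(s)^{1/(\alpha+1)},\qquad r=h^{\alpha+1},\qquad R=\sqrt{\log(1/r)}.\tag{4}$$
For Theorem 2.1 we take equality, so that $h\to0$ uniformly in $s\le\Lambda$. Section 3 uses larger values. Throughout Sections 2.2–2.4, $h$ is below a small constant, and $o(1)$ refers to $h\to0$.

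The choice (4) gives
$$r\ge a_{n,d}\ge n^{-1/2},\qquad nh^{2\nu}\ge1,\qquad e^{11s/h^2}\le Cnh^{2\nu}.\tag{5}$$
The second bound holds because $a_{n,d}\ge n^{-(\alpha+1)/(2\nu)}$. For the third put $X=ns^\nu$. Then $h^2\ge25s/\log(2+X)$, so
$$e^{11s/h^2}\le(2+X)^{1/2}\le C\max\{1,X/\log^\nu(2+X)\}\le Cnh^{2\nu}.$$

Choose the origin so that $x_g\in[0,1]^d$. Fix $\chi\in C_c^\infty((-1,1)^d)$ whose translates $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z^d$, satisfy $\sum_j\chi_j^2=1$. Put $Q_j=j+[-1,1]^d$ and
$$\Omega=\{g\ge r^2e^{-R}\},\qquad J=\{j:Q_j\cap\Omega\ne\emptyset\},\qquad I=\bigcup_{j\in J}Q_j,\qquad J_0=\{j:g\ge r^2e^{R}\text{ on }Q_j\}.$$
By (1), $Q_0\subset\Omega\subset I\subset B(0,CR)$. Hence $|\nabla\log g|\le CR$ on $I$, and $g\ge r^2e^{-CR}\ge r^3$ there.

Let $b_j$ be a point of $\mathbb Z^d$ nearest to $\nabla\log g(j)$. The rounding matters only in Section 3. Define
$$g_j(x)=g(j)e^{b_j\cdot(x-j)},\qquad \eta_j=\chi_j^2/g_j.$$
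The Hessian bound gives
$$g_j\asymp g\ \text{ on }Q_j,\qquad |b_j|\le C(1+|j|).\tag{6}$$
We can therefore fix $C_0$ so that $\int\eta_jf\in[2/C_0,C_0/2]$ for all $j\in J_0$ whenever $|\log(f/g)|\le1$ on $I$. Call $f\in\mathcal F_\alpha$ *admissible* if
$$\frac1{2C_0}\le\int\eta_jf\le2C_0\qquad(j\in J_0).$$
In particular $g$ is admissible.

**Lemma 2.2.** *If $f$ is admissible, then $f\asymp g$ on $I$, $|x_f|\le C$, and $\int_{\Omega^c}f\le Cr^2$.*

*Proof.* Call $i\in\mathbb Z^d$ *inner* if $i$ and its $2d$ nearest neighbours belong to $J_0$. We first show that every $x\in\Omega$ is within a bounded distance of an inner point.

Let $y=(1-C_1/R)x$ for a constant $C_1$. Log-concavity, $\log g(x)\ge-2R^2-R$ and $g(0)\ge c$ give, for large $R$,
$$\log g(y)\ge-2R^2+(2C_1-1)R.$$
On $B(y,3d)$ the function $\log g$ varies by at most $CR$, with $C$ independent of $C_1$. For $C_1$ large, $g\ge r^2e^R$ on this ball, so a lattice point nearest to $y$ is inner. Moreover $|x-y|\le CC_1$. Thus $I$ is covered by balls $B(i,C_2)$ about inner points, for a constant $C_2\ge3d$.

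Fix an inner $i$ and put $\ell=\log(f/g)$. Since $\|D^2\ell\|_{\rm op}\le M$,
$$\ell(x)=\ell(i)+\nabla\ell(i)\cdot(x-i)+O(1)\qquad\text{on }B(i,C_2).$$
If $j$ is $i$ or one of its neighbours, admissibility and (6) give
$$1\asymp\int\chi_j^2e^{\ell}\asymp e^{\nabla\ell(i)\cdot(j-i)}\,e^{\ell(i)}\int\chi(z)^2e^{\nabla\ell(i)\cdot z}\,dz.$$
Dividing the relation at a neighbour by the one at $i$ shows that $\nabla\ell(i)=O(1)$. The relation at $i$ then shows that $\ell(i)=O(1)$. Hence $\ell=O(1)$ on $I$. In particular $f(0)\ge c$, and (1) bounds $|x_f|$.

If $x\notin\Omega$, the segment $[0,x]$ meets $\partial\Omega$ at a point $y$ with $f(y)\le Cr^2e^{-R}<f(0)$. Log-concavity forces $f(x)\le f(y)$. Use this bound on a ball of radius $C'R$, with $C'$ large, and use (1) outside it. The integral over $\Omega^c$ is then at most $CR^dr^2e^{-R}+r^2\le Cr^2$. ∎

### 2.3 A deterministic transport bound

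The real functions
$$e_k(x)=(2\pi)^{-d/2}\big(\cos(k\cdot x)+\sin(k\cdot x)\big),\qquad k\in\mathbb Z^d,$$
form an orthonormal basis on each cube $j+[-\pi,\pi]^d$, and $-\Delta e_k=|k|^2e_k$. Define
$$\lambda_{jk}=1+|j|^2+|k|^2,\qquad \psi_{jk}=\frac{\chi_je_k}{\sqrt{\lambda_{jk}\,g_j}},$$
$$N_j=h^{-1}(1+|j|)^{-d-1},\qquad\Gamma=\{(j,k):j\in J,\ |k|\le N_j\}.$$
For $j\in J$ we have $N_j\ge1$, since $|j|\le CR$. We record two counts:
$$|\Gamma|\le Ch^{-d},\qquad \frac1n\Big(\sum_\Gamma\lambda_{jk}^{-2}\Big)^{1/2}\le Cr^2.\tag{7}$$
The first follows by summing $N_j^d$. For the second, sum over $k$ and then over $j$. By (5), $R^2$ and $\log(1/h)$ are at most $\log n$.

- For $d<4$ the sum is at most $C\sum_{|j|\le CR}(1+|j|)^{d-4}$. This is $O(1)$, $O(\log R)$ and $O(R^2)$ for $d=1,2,3$. Each is $O(n^2a_{n,d}^4)$.
- For $d=4$ it is at most $CR^4\log(1/h)=O(n^2a_{n,4}^4)$.
- For $d>4$ it is at most $C\sum_jN_j^{d-4}\le Ch^{4-d}$. This is $O(n^2r^4)$ because $nh^{2\nu}\ge1$.

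Let $\widehat K$ be smooth and even, equal to one for $|\xi|\le2$ and to zero for $|\xi|\ge3$. For any kernel we write $K_h=h^{-d}K(\cdot/h)$. We use Jackson's bound for a $2\pi$-periodic function $u$:
$$\sum_{|k|>N}\langle u,e_k\rangle^2\le CN^{-2\alpha}\|u\|_{C^\alpha}^2.\tag{8}$$
Indeed, $K_{3/N}*u$ has no frequency above $N$. By Taylor's formula it is uniformly within $CN^{-\alpha}\|u\|_{C^\alpha}$ of $u$, since all moments of $K$ of positive order vanish.

**Lemma 2.3.** *Let $f_1,f_2$ be admissible, and let $\theta\in\mathbb R^\Gamma$ have coordinates $\theta_{jk}=\int\psi_{jk}(f_1-f_2)$. Then $W_2(f_1,f_2)\le C(r+|\theta|)$.*

*Proof.* Apply (3) to each $f_i$ with $\rho=(f_1+f_2)/2$. It suffices to bound $\int\varphi(f_1-f_2)$ when $\int|\nabla\varphi|^2\rho\le1$. By (2) such a $\varphi$ lies in $L^2(\rho)$. After approximation by cutoffs we may assume that it is constant outside a compact set. We may also assume $\int\varphi f_1=0$.

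We claim that
$$\int(1+|x|^2)\varphi^2f_1+\int\varphi^2f_2\le C.\tag{9}$$
Let $a=\int\varphi f_2$. By (2), $\int\varphi^2f_1+\int(\varphi-a)^2f_2\le C$. Both densities are bounded below on $Q_0$, so $|a|\le C$. Next, write $f_1=e^{-V_1}$ and $z=x-x_{f_1}$. Integration by parts gives
$$m\int|z|^2\varphi^2f_1\le\int\varphi^2\,(z\cdot\nabla V_1)\,f_1=\int(d\,\varphi^2+2\varphi\,z\cdot\nabla\varphi)f_1.$$
Cauchy–Schwarz and $|x_{f_1}|\le C$ complete the proof of (9).

For $j\in J$ put
$$\varphi_j=\chi_j\sqrt{g_j}\,\varphi,\qquad u_j=\chi_j(f_1-f_2)/\sqrt{g_j}.$$
On $Q_j$ we have $g_j\asymp f_1$ and $|b_j|+|j|\le C(1+|x|)$. Parseval's identity and (9) therefore give
$$\sum_{j\in J}\sum_k\lambda_{jk}\langle\varphi_j,e_k\rangle^2=\sum_{j\in J}\int\big(|\nabla\varphi_j|^2+(1+|j|^2)\varphi_j^2\big)\le C\int\big(|\nabla\varphi|^2+(1+|x|^2)\varphi^2\big)f_1\le C.$$
Since $\sum_{j\in J}\chi_j^2=1$ on $\Omega$,
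$$\int\varphi(f_1-f_2)\le\int_{\Omega^c}|\varphi|(f_1+f_2)+\sum_{j\in J}\int\varphi_ju_j\le Cr+C\Big(\sum_{j\in J}\sum_k\frac{\langle u_j,e_k\rangle^2}{\lambda_{jk}}\Big)^{1/2}.$$
Here both terms were bounded by Cauchy–Schwarz, the first using (9) and Lemma 2.2.

The indices in $\Gamma$ contribute exactly $|\theta|^2$ to the last sum. For the others, note that $f_i/\sqrt{g_j}\le C\sqrt g\le Ce^{-c|j|^2}$ on $Q_j$. There the logarithm of $f_i/\sqrt{g_j}$ has gradient $O(1+|j|)$, and its higher derivatives obey the class bounds. Hence $\|u_j\|_{C^\alpha}\le Ce^{-c'|j|^2}$. By (8) the remaining indices contribute at most
$$C\sum_jN_j^{-2\alpha-2}e^{-2c'|j|^2}\le Ch^{2\alpha+2}=Cr^2.\qquad∎$$

### 2.4 One test for all noise levels

#### 2.4.1 Deconvolved averages

Define the kernel $H$ by $\widehat H(\xi)=\widehat K(h\xi)e^{\xi^T\Sigma\xi/2}$. For $\psi\in C_c^\infty$, let $T(\psi)$ be the average of $(H*\psi)(Y_i)$ over a block of at least $n/4$ observations. The next lemma contains the whole effect of the noise on the upper bound.

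**Lemma 2.4.** *For every $f\in\mathcal F_\alpha$ and $\psi\in C_c^\infty$,*
$$\operatorname{Var}_fT(\psi)\le C\int\Big[\frac{\psi^2}n+r^2h^{d/2}\big(\psi^2+|\nabla\psi|^2\big)\Big](f+r^3).\tag{10}$$
*If $\psi=\eta_j$ with $j\in J_0$, or $\psi=\psi_{jk}$ with $(j,k)\in\Gamma$, then*
$$\Big|\mathbb E_fT(\psi)-\int\psi f\Big|\le rh^d.\tag{11}$$

*Proof.* The mean of $T(\psi)$ is $\int(K_h*\psi)f$. Each function in (11) has the form $ue_k$, where $|k|\le1/h$, $u$ is supported in one cell, and $\|u\|_{C^N}\le C_NR^Nr^{-3}$ for every integer $N$. For $N>d$,
$$\|K_h*\psi-\psi\|_\infty\le C\int_{|\xi|\ge1/h}|\widehat u|\le C_NR^Nr^{-3}h^{N-d}.$$
A large fixed $N$ gives (11).

For the variance put $A=s/h^2$. Define a vector kernel $L$ by
$$i\widehat L(\xi)=\widehat K(\xi)\,\frac{\Sigma\xi}{2h^2}\int_0^1e^{t\,\xi^T\Sigma\xi/(2h^2)}\,dt.$$
Then $\widehat H(\xi)=\widehat K(h\xi)+ih\xi\cdot\widehat L(h\xi)$, that is,
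$$H*\psi=K_h*\psi+h\sum_{l=1}^d(L_l)_h*\partial_l\psi.$$
The function $\widehat L$ is supported in $|\xi|\le3$. Its derivatives through order $N$ are at most $C_N(1+A)^{N+1}e^{9A/2}\le C_N'e^{5A}$. Fix an integer $N\ge d+6(\alpha+1)$ and put $w(z)=(1+|z|)^{-N}$. Then $|K|\le Cw$ and $|L|\le Ce^{5A}w$. Cauchy–Schwarz and Fubini give
$$\int(H*\psi)^2p_f\le C\int\big(\psi^2+h^2e^{10A}|\nabla\psi|^2\big)\,(w_h*p_f).\tag{12}$$

We claim that, at every $x$,
$$(w_h*p_f)(x)\le C\big(e^{hA}f(x)+r^3\big).\tag{13}$$
Shifts $|z|>\sqrt h$ contribute at most $Ch^{(N-d)/2}\le Cr^3$. Let $|z|\le\sqrt h$. If $|\nabla V(x)|\le h^{-1/2}$, the tangent inequality for the convex function $V$ gives, with $Z\sim\gamma_\Sigma$,
$$p_f(x-z)=\mathbb Ef(x-z-Z)\le f(x)\,\mathbb Ee^{\nabla V(x)\cdot(z+Z)}\le f(x)e^{1+hA/2}.$$
Otherwise $|x-x_f|\ge1/(M\sqrt h)$, and (1) gives $p_f(x-z)\le Ce^{-c/h}\le Cr^3$. This proves (13).

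We have $e^{hA}\le e^A$. We also have $e^{hA}\le e+h^2e^{3A}$, because $hA>1$ implies $1\le h^2A^2\le h^2e^{2A}$. Thus (12) is at most
$$C\int\big[\psi^2+h^2e^{11A}(\psi^2+|\nabla\psi|^2)\big](f+r^3).$$
Divide by the block size. By (5), $h^2e^{11A}/n\le Ch^{2+2\nu}=Cr^2h^{d/2}$, which gives (10). ∎

#### 2.4.2 Screening on unit cells

Say that a block *passes the screen* if $1/C_0\le T(\eta_j)\le C_0$ for all $j\in J_0$.

Consider any nonrandom family of $O(R^{2d})$ functions $\psi$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ all of them satisfy
$$|T(\psi)-\mathbb E_fT(\psi)|^2\le e^{R/2}\operatorname{Var}_fT(\psi).\tag{14}$$
This applies to the $O(R^d)$ functions $\eta_j$, $j\in J_0$.

**Lemma 2.5.** *Let $f\in\mathcal F_\alpha$, and suppose that (14) holds for every $\eta_j$, $j\in J_0$. If $|\log(f/g)|\le1$ on $I$, the block passes the screen. If the block passes the screen, $f$ is admissible.*

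*Proof.* Put $v_j=\int\eta_jf$. For $j\in J_0$, (6) gives
$$\eta_j^2+|\nabla\eta_j|^2\le CR^2\eta_j/g_j\le CR^2r^{-2}e^{-R}\eta_j,\qquad r^3\int\eta_j\le1.$$
By (10) and $1/n\le r^2$, the variance of $T(\eta_j)$ is at most $CR^2e^{-R}(1+v_j)$. Together with (11) and (14), this gives $|T(\eta_j)-v_j|\le o(1)(1+v_j)$, uniformly in $j$ and $f$. Both assertions follow from the choice of $C_0$. ∎

#### 2.4.3 The inner product statistic

From two disjoint blocks form independent copies $\Theta,\Theta'$ of the vector
$$\Big(T(\psi_{jk})-\int\psi_{jk}\,g\Big)_{(j,k)\in\Gamma}.$$
Reject if the first block fails the screen, or if $\Theta\cdot\Theta'>A_\varepsilon r^2$, where $A_\varepsilon$ is a large constant.

An inadmissible $f$ is rejected with probability $1-o(1)$ by Lemma 2.5. Let $f$ be admissible, and let $\mu$ and $\mathsf C$ be the mean and covariance matrix of $\Theta$. Take $\theta$ as in Lemma 2.3 for the pair $f,g$. Then (7) and (11) give $|\mu-\theta|\le r$, so
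$$W_2(f,g)\le C(r+|\mu|),\qquad\text{and}\qquad|\mu|\le r\ \text{ if }f=g.\tag{15}$$

For $a\in\mathbb R^\Gamma$ put
$$\psi=\sum_\Gamma a_{jk}\psi_{jk}=\sum_{j\in J}\frac{\chi_jP_j}{\sqrt{g_j}},\qquad P_j=\sum_{|k|\le N_j}\frac{a_{jk}e_k}{\sqrt{\lambda_{jk}}}.$$
The cells have bounded overlap, and $f+r^3\le Cg_j$ on $Q_j$ by Lemma 2.2. Hence (6) and Parseval's identity give
$$\int\psi^2(f+r^3)\le C\sum_j\int_{Q_j}P_j^2\le C\sum_\Gamma\frac{a_{jk}^2}{\lambda_{jk}},$$
$$\int|\nabla\psi|^2(f+r^3)\le C\sum_j\int_{Q_j}\big((1+|j|^2)P_j^2+|\nabla P_j|^2\big)\le C\sum_\Gamma a_{jk}^2.$$
Since $a^T\mathsf Ca=\operatorname{Var}_fT(\psi)$, inequality (10) says that
$$0\preceq\mathsf C\preceq C\operatorname{diag}\Big(\frac1{n\lambda_{jk}}+r^2h^{d/2}\Big).$$
The Hilbert–Schmidt norm respects this order, so (7) gives
$$\|\mathsf C\|_{\rm HS}\le Cr^2.\tag{16}$$

By independence, $\mathbb E(\Theta\cdot\Theta')=|\mu|^2$ and
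$$\operatorname{Var}(\Theta\cdot\Theta')=2\mu^T\mathsf C\mu+\|\mathsf C\|_{\rm HS}^2\le C(r^2|\mu|^2+r^4).$$
Under the null, the screen is passed with probability $1-o(1)$ and $|\mu|\le r$. Chebyshev's inequality bounds the type-I error by $\varepsilon/2$ for large $A_\varepsilon$ and $n$.

If $W_2(f,g)$ exceeds a large multiple of $r$, then (15) makes $|\mu|/r$ as large as we wish. Once $|\mu|^2\ge2A_\varepsilon r^2$, the acceptance probability is at most $C(r^2/|\mu|^2+r^4/|\mu|^4)$. A large enough multiple makes this at most $\varepsilon/2$. Since $r=5^{\alpha+1}r_n(s)$, the upper bound of Theorem 2.1 follows.

### 2.5 Lower bounds from two sign mixtures

Now take $x_g=0$. By the slack, there is $\kappa_0>0$ such that
$$\int vg=0\ \text{ and }\ \|v\|_{C^\alpha}\le\kappa_0\quad\Longrightarrow\quad g(1+v)\in\mathcal F_\alpha.\tag{17}$$
Indeed, the potential changes by $\log(1+v)$, whose $C^\alpha$ norm is at most $C\kappa_0$.

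Consider densities $f_\omega=g+\sum_i\omega_iq_i$, indexed by signs $\omega_i$, with $\int q_i=0$. Put
$$G_{ii'}=\int\frac{(q_i*\gamma_\Sigma)(q_{i'}*\gamma_\Sigma)}{p_g},$$
and suppose that
$$n\|G\|_{\rm HS}\le\varepsilon.\tag{18}$$
Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the sample laws to the null. Let $\omega,\omega'$ be independent uniform sign vectors, and $\zeta,\zeta'$ independent standard Gaussian vectors. Then
$$\mathbb E_g\mathcal L^2=\mathbb E(1+\omega^TG\omega')^n\le\mathbb Ee^{n\omega^TG\omega'}\le\mathbb Ee^{n\zeta^TG\zeta'}=\det(\mathrm{Id}-n^2G^2)^{-1/2}\le(1-\varepsilon^2)^{-1/2}\le1+\varepsilon^2.$$
The first inequality uses $1+\omega^TG\omega'=\int p_{f_\omega}p_{f_{\omega'}}/p_g\ge0$. The second applies $\cosh t\le e^{t^2/2}$ to one vector at a time.

The mixture is thus within $\varepsilon$ of the null in total variation. If all the $f_\omega$ lie in $\mathcal F_\alpha$, every test has risk at least $1-\varepsilon$ at separation $\min_\omega W_2(f_\omega,g)$.

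#### 2.5.1 Gaussian packets

This family gives the inverse term in every dimension and the direct term for $d>4$. Put
$$t=\max(s,n^{-1/\nu}),\qquad X=nt^\nu\ge1,\qquad\sigma^2=\frac t{32(1+M)(1+\Lambda)},\qquad\tau^2=\frac{4\log(2+X)}{\sigma^2}.$$
Then $\sigma^2\le\min\{t,1,1/(32M)\}$ and $\tau\sigma\ge2$. Let $v$ be a unit vector with $\Sigma v=sv$. Let $z_1,\dots,z_N$ be the points of $D_0\sigma\mathbb Z^d$ in the unit ball, where $D_0$ is a large constant depending on $d$. Thus $N\asymp\sigma^{-d}$. For a small constant $\kappa$ set
$$\psi(x)=e^{-|x|^2/(2\sigma^2)}\sin(\tau v\cdot x),\qquad\psi_i=\psi(\cdot-z_i),\qquad q_i=\kappa\tau^{-\alpha}\psi_i,\qquad\Psi=\sum_i\omega_i\psi_i.$$
Each $q_i$ has integral zero, since $\psi$ is odd.

*Membership.* We have $|D^l\psi(x)|\le C_l\tau^le^{-|x|^2/(4\sigma^2)}$. Split this Gaussian into two equal factors. The translates of one factor have a bounded sum. Each translate of the other is at most $e^{-4M|x-z_i|^2}\le Ce^{-2M|x|^2}$. Hence
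$$\sum_i|D^l\psi_i(x)|\le C_l\tau^le^{-2M|x|^2}\qquad(l\ge0).\tag{19}$$
On the unit ball about $x$, interpolation between consecutive orders gives $\|\Psi\|_{C^\alpha}\le C\tau^\alpha e^{-M|x|^2}$. On the same ball, (1) and the class bounds give $\|1/g\|_{C^\alpha}\le Ce^{M|x|^2}$. Therefore $\|f_\omega/g-1\|_{C^\alpha}\le C\kappa$ on $\mathbb R^d$, and (17) applies.

*Indistinguishability.* The law $\gamma_\Sigma$ has $N(0,svv^T)$ as a convolution factor, and the other factor contracts $L^1$. A one-dimensional Gaussian integral gives
$$\|\psi*\gamma_\Sigma\|_1\le(2\pi\sigma^2)^{d/2}\exp\Big(-\frac{\tau^2\sigma^2s}{2(\sigma^2+s)}\Big)\le\frac{C\sigma^d}X.$$
For the last step, either $X=1$, or $s=t\ge\sigma^2$ and the exponential is at most $e^{-\tau^2\sigma^2/4}=1/(2+X)$.

By (19) and (1), $\sum_i|\psi_i|\le Cg$, so $\sum_i|\psi_i*\gamma_\Sigma|\le Cp_g$. Every absolute row sum of $G$ is therefore at most $C\kappa^2\tau^{-2\alpha}\sigma^d/X$. Using $1/\tau\le\sigma\le\sqrt t$,
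$$n\|G\|_{\rm HS}\le C\kappa^2n\sqrt N\,\sigma^{2\alpha+d}/X\le C\kappa^2n\sigma^{2\nu}/X\le C\kappa^2.$$
This gives (18) for small $\kappa$.

*Separation.* The integral of $\psi_i^2$ over $B(z_i,\sigma)$ is at least $c\sigma^d$, with $c$ depending only on $d$, because $\tau\sigma\ge2$. On that ball the other packets sum in absolute value to at most $\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-(D_0|j|-1)^2/2}$. For large $D_0$ it follows that $\int\Psi^2\ge cN\sigma^d\ge c'$. By (19), $\Psi$ is $C\tau$-Lipschitz. Hence
$$W_2(f_\omega,g)\ge W_1(f_\omega,g)\ge\frac{\int\Psi(f_\omega-g)}{C\tau}\ge c\kappa\tau^{-\alpha-1}\ge c'\kappa\Big(\frac t{\log(2+X)}\Big)^{(\alpha+1)/2}.$$

Either $t=s$, or $t>s$ and $X=1$. In both cases $t/\log(2+X)\ge cs/\log(2+ns^\nu)$, which gives the inverse term. Also
$$\frac t{\log(2+X)}=n^{-1/\nu}\frac{X^{1/\nu}}{\log(2+X)}\ge cn^{-1/\nu},$$
which gives $a_{n,d}$ for $d>4$.

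#### 2.5.2 A spectral family in dimensions one to four

It remains to obtain separation $ca_{n,d}$ for $d\le4$. Let $l=\lfloor\alpha\rfloor+1$. Let $t_0$ and $t_1$ be the largest powers of two not exceeding $c_0\sqrt{\log n}$ and $n^{c_0}$, respectively. Let $\mathcal V$ be the space of functions $v\in C^l(\mathbb R^d)$ that

- vanish outside $[-t_0,t_0]^d$,
- are polynomials of degree at most $2d(l+1)$ on each dyadic cube of side $1/t_1$, and
- satisfy $\int vg=0$.

Equivalence of norms on polynomials gives $\|v\|_{C^l}\le Ct_1^{l+d/2}\|v\|_{L^2}$. On the support, $g\ge ce^{-Mdt_0^2/2}$. For a small constant $c_0$ and large $n$, therefore,
$$\dim\mathcal V\le n^{1/4},\qquad\|v\|_{C^l}\le n^{1/8}\|v\|_{L^2(g)}\quad(v\in\mathcal V).\tag{20}$$

Choose a basis $(v_i)$ of $\mathcal V$ that is orthonormal in $L^2(g)$ and diagonalizes the Dirichlet form:
$$\int\nabla v_i\cdot\nabla v_{i'}\,g=\lambda_i\mathbf 1_{\{i=i'\}}.$$
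By (2), $\lambda_i\ge m$. We claim that
$$S:=\sum_i\lambda_i^{-2}\ge cn^2a_{n,d}^4.\tag{21}$$

Let $t\in[1,t_1]$ be a power of two, and put $\bar t=\min(t,t_0)$. Cut $[-\bar t,\bar t]^d$ into $(2t\bar t)^d$ dyadic cubes of side $1/t$. In each cube place a rescaled copy of the bump $\prod_{a=1}^d(x_a(1-x_a))^{l+1}\mathbf 1_{[0,1]^d}$. By (1), $\log g$ varies by at most $Md$ on each cube. Every linear combination $v$ of the bumps thus satisfies $\int|\nabla v|^2g\le Ct^2\int v^2g$.

The combinations with $\int vg=0$ form a subspace of $\mathcal V$ of dimension at least $(2t\bar t)^d-1\ge(t\bar t)^d$. By the min–max principle, at least $(t\bar t)^d$ of the $\lambda_i$ are at most $Ct^2$. Summing a geometric series over the powers of two $t$ gives
$$S\ge c\sum_tt^{-4}\,\#\{i:\lambda_i\le Ct^2\}\ge c\sum_tt^{d-4}\min(t,t_0)^d.$$
Keep the term $t=1$ for $d=1$, the terms $t\le t_0$ for $d=2$, the term $t=t_0$ for $d=3$, and the terms $t\ge t_0$ for $d=4$. Their sums have orders $1$, $\log\log n$, $\log n$ and $(\log n)^3$. This proves (21).

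Put
$$\delta^2=\frac\varepsilon{n\sqrt S},\qquad q_i=\delta\lambda_i^{-1/2}v_i\,g,\qquad\varphi=\delta\sum_i\omega_i\lambda_i^{-3/2}v_i.$$
Both $f_\omega/g-1$ and $\varphi$ belong to $\mathcal V$ and have $L^2(g)$ norm at most $C\delta\sqrt{\dim\mathcal V}\le Cn^{-3/8}$. By (20) their $C^l$ norms are $O(n^{-1/4})$. In particular $f_\omega\in\mathcal F_\alpha$, by (17).

Cauchy–Schwarz gives $((vg)*\gamma_\Sigma)^2\le p_g\cdot((v^2g)*\gamma_\Sigma)$ for $v\in\mathcal V$. Dividing by $p_g$ and integrating shows that $0\preceq G\preceq\operatorname{diag}(\delta^2/\lambda_i)$. Hence $n\|G\|_{\rm HS}\le n\delta^2\sqrt S=\varepsilon$, which is (18).

Finally, the two orthogonality relations give
$$\int\varphi(f_\omega-g)=\int|\nabla\varphi|^2g=\delta^2S=:E.$$
Write $W=W_2(f_\omega,g)$. In an optimal coupling, expand $\varphi$ about the point with law $g$. Since $\|D^2\varphi\|_{\rm op}\le1$ everywhere for large $n$, this gives $E\le\sqrt E\,W+W^2$. By (21),
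$$W^2\ge\frac E4=\frac{\varepsilon\sqrt S}{4n}\ge c\,a_{n,d}^2.$$
Using whichever family matches the larger term of $r_n(s)$ completes the proof of Theorem 2.1. ∎

## 3 Two samples with unequal sizes and known covariances

The reference entered the upper bound only through the cells, the weights $g_j$ and the centering of $\Theta$. With two samples, any density that passes the screen can supply the cells and weights, and the second sample supplies the centering.

### 3.1 Model and separation rate

For $i=1,2$ we observe $n_i$ draws from $f_i*\gamma_{\Sigma_i}$, all independent. The densities $f_i\in\mathcal F_\alpha$ are unknown. The covariances are known, and $s_i=\|\Sigma_i\|_{\rm op}\le\Lambda$. The risk at separation $r$ is the worst type-I error over $f_1=f_2$ plus the worst type-II error over $W_2(f_1,f_2)\ge r$. Put $r_*=\max_ir_{n_i}(s_i)$.

**Theorem 3.1** (Schubr). *Let $0<\varepsilon<1/2$. There are positive $c_\varepsilon,C_\varepsilon,n_0$, depending only on $\varepsilon$, $\Lambda$ and the class, with the following property. If $\min(n_1,n_2)\ge n_0$, the infimum risk is at least $1-\varepsilon$ at separation $c_\varepsilon r_*$ and at most $\varepsilon$ at separation $C_\varepsilon r_*$.*

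### 3.2 Reduction to a fixed reference

*Lower bound.* Let $g$ be an isotropic Gaussian density of precision $(m+M)/2$. Choose an index attaining $r_*$, and fix the other latent density at $g$. Averaging a two-sample test over that other sample gives a goodness-of-fit test of no greater risk. Theorem 2.1 applies.

*Upper bound.* Take $h=5r_*^{1/(\alpha+1)}$. Then (4) holds for both samples, so the estimates of Sections 2.2–2.4 apply to both. Write $T_1,T_2$ for the deconvolved averages, each formed with its own covariance.

Set aside one observation of the first sample and use it as the origin. By (1), $|x_{f_1}|\le R$ with probability $1-o(1)$. Condition on such an origin. Split the rest of sample $i$ into three equal blocks of size at least $n_i/4$, discarding any remainder.

Fix a sequence of candidates in $\{g\in\mathcal F_\alpha:|x_g|\le R\}$ that is dense for locally uniform convergence of potentials. For each candidate carry out the constructions of Sections 2.2–2.4, after the integer translation that moves its mode into $[0,1)^d$.

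In the common coordinates, all the sets $I$ lie in one ball $B(0,CR)$. Every screening function of every candidate is a scalar multiple of one of the functions
$$\chi_j(x)^2e^{-b\cdot x},\qquad j,b\in\mathbb Z^d,\quad|j|,|b|\le CR.$$
There are $O(R^{2d})$ of these, and (14) is invariant under scalar multiplication of $\psi$. With probability $1-o(1)$, therefore, Lemma 2.5 applies to the first block of each sample for all candidates at once.

Select the first candidate $g$ whose screen is passed by both first blocks, and reject if there is none. On the event just described, both $f_1$ and $f_2$ are admissible for the selected $g$. Under the null a selection is made on that event, since some candidate has $|\log(f_1/g)|\le1$ on $B(0,CR)$.

Condition on the first blocks. From the second and third blocks form independent copies $\Theta,\Theta'$ of
$$\big(T_1(\psi_{jk})-T_2(\psi_{jk})\big)_{(j,k)\in\Gamma},$$
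and reject if $\Theta\cdot\Theta'>A_\varepsilon r^2$. By (7) and (11), the mean $\mu$ is within $r$ of the vector $\theta$ of Lemma 2.3. Thus (15) holds for the pair $f_1,f_2$. The covariance is a sum of two matrices, each satisfying (16). The Chebyshev argument of Section 2.4.3 now bounds both errors by $\varepsilon/2$. ∎

## 4 Relation to earlier proofs and methods

Both theorems are due to Schubr [1], whose proofs are the only earlier ones we know. The following ideas come from that paper:

- the combination of a screen with a quadratic statistic;
- the use of the Hessian bound to extend density comparisons outward from well-sampled points, which appears there in the two-sample pilot;
- the weighted inequality (9);
- a resolution that becomes coarser in the tails;
- the Gram matrix criterion (18), a lattice of Gaussian packets, and the Taylor expansion along an optimal coupling.

The local Fourier expansion replaces the transport fields of [1] and their kernel estimates. Lemma 2.2 replaces its unbounded density envelope by a constant. Lemma 2.4 removes the covariance completion and the separate large-noise test. The eigenvalue count (21) replaces the shift, annulus and wavelet constructions. The $L^1$ bound on row sums lets one packet family replace the other three.

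The remaining tools are classical. Random-sign lower bounds for nonparametric tests go back to Ingster [4]. The kernel $H$ is the deconvolution kernel of Stefanski and Carroll [5], and Butucea [6] built quadratic $L^2$ tests from such kernels. Expansions with $\sum_j\chi_j^2=1$ are those of Daubechies, Grossmann and Meyer [7]. Counting eigenvalues with disjointly supported trial functions is the method of Weyl and Courant. Shekhar, Kim and Ramdas [8] use a split-sample inner product, as does [1, Section 8]. Ledoux [9] combined a spatial truncation with a weighted negative Sobolev norm to study empirical Gaussian measures in $W_2$. For direct $W_1$ testing of bounded densities on the cube, Lee, Kim and Park [10, Theorem 5] obtained a critical logarithm in dimension four by accumulating perturbations over scales.
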